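\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}

\newcommand{\E}{\mathbb{E}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\OM}{O_{\mathcal{M}}}
\newcommand{\OW}{O_{\mathcal{W}}}

\title{One Supermartingale Is Sufficient for Localization Against a Stale Map}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A particle filter can localize an aircraft against an outdated map if observations favor the true position on average. Gao, Lanier, Xing and Jacobs quantify this by applying the Azuma--Hoeffding inequality to every particle at every step up to a fixed horizon, and they deduce that a goal-pointing controller arrives. We derive their concentration inequality from first principles with a single supermartingale. The argument expands one square, uses $e^x\le1+x+x^2$, and stops once. It quotes no concentration theorem, optimizes no parameter, and takes no union bound over time. The resulting bound is two-sided, holds for the whole flight, and has a smaller leading constant. Tracking and arrival then follow at the stated radii from two elementary inequalities. These two conclusions need conditions on the particles and the motion that the original statement leaves implicit. We state such conditions and show by example that they cannot simply be omitted.
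\end{abstract}

\section{Introduction}
\label{sec:intro}

An aircraft without GPS can weigh candidate positions by comparing its camera view with a stored map. When the map is stale, the likelihood used for this comparison is wrong. Gao et al.~\cite[Thm.~1]{gao} show that the belief concentrates nonetheless: the log-weight of each hypothesis, relative to the truth, exceeds its drift by at most a term of order $\sqrt t$, up to a logarithm.

Their proof rests on Azuma--Hoeffding~\cite{azuma,hoeffding}. Written out, that route bounds an exponential by a chord, compares $\cosh x$ with $e^{x^2/2}$, iterates, applies Markov's inequality, and optimizes a free parameter. It then adds up $NT$ failure probabilities, for $N$ particles and $T$ steps. The guarantee expires at the horizon $T$, although arrival may come later.

We work directly with the quantity to be bounded, the squared fluctuation divided by time. The expectation of its exponential grows by a factor of at most $e^{1/t}$ at step $t$, and this one estimate controls all particles forever. Our contributions are:
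\begin{itemize}
\item \textbf{A direct proof of concentration.} Lemma~\ref{lem:potential} replaces the chain above and uses only the two assumptions of~\cite{gao}. Their lemma on the evolution of particle offsets is not needed.
\item \textbf{Short, complete proofs of the consequences.} Thm.~\ref{thm:main} gives tracking to within exactly $\rho$ and arrival for every goal radius $\epsilon\ge\rho$, with motion noise allowed.
\item \textbf{The hypotheses those consequences need.} Prop.~\ref{prop:ablation} shows that they can fail under the two original assumptions and a uniform margin alone.
\end{itemize}

\section{Related Work}
\label{sec:related}

\noindent\textbf{Belief Concentration.}
Exponential rejection of false hypotheses is well studied in distributed learning, under bounded log-likelihood ratios~\cite{lalitha} and under misspecification~\cite{nedic}. Gao et al.~\cite{gao} treat a vehicle steered by its own belief. Theirs is the only earlier proof of this theorem that we know of.

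\smallskip\noindent\textbf{Potentials \& Time-Uniform Bounds.}
Our potential is a rescaling of the coin-betting potential $\exp(x^2/(2t)-\frac12\sum_{i\le t}1/i)$ of Orabona and P\'al~\cite{op}, who trace it to earlier work including~\cite{cfh,mo}. Deriving tail bounds from online learning is an established method~\cite{rs,jo}, as is averaging the resulting processes over hypotheses~\cite{jang}. The stopping argument is Ville's~\cite{ville}, and the quadratic bound on $e^x$ is standard in proofs of Freedman-type inequalities~\cite{beygelzimer}. Time-uniform bounds that are sharper for large $t$ are known~\cite{howard}. We claim no new concentration method. Our observation is that this potential can be verified in two lines here and already delivers the constants of~\cite{gao}.

\smallskip\noindent\textbf{Motion Under Heading Uncertainty.}
Cones of possible headings are a classical model in motion planning~\cite{deberg}. Our arrival proof combines such a cone with the power of a point with respect to a circle, and with the textbook argument that an event of conditional probability bounded below eventually occurs~\cite{williams}.

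\section{Problem Statement}
\label{sec:problem}

The model is that of~\cite{gao}. The vehicle $p_t$, the goal $p_g$ and the particles $p_t^{(n)}=p_t+\Delta_t^{(n)}$, $1\le n\le N$, lie in a planar region $\Omega$ of diameter $R<\infty$. Observations $z_t$ come from the world model $\OW$ and are scored by the map model $\OM$. The weights are positive, sum to one, and evolve without resampling:
\[
 w_t^{(n)}\propto w_{t-1}^{(n)}\,\OM(z_t\mid p_t^{(n)}),
 \qquad \hat p_t=\sum_n w_t^{(n)}p_t^{(n)} .
\]
The controller commands the heading of $p_g-\hat p_t$, or any heading if this vector is zero. We write $\mathcal B_\rho(p)$ for a closed disc, with $0<\rho\le R$. The vehicle \emph{reaches} a set when its flight path meets it.

Let $w_t(p_t)$ be the weight that the same recursion gives to the true track, and put
\[
 r_t^{(n)}=\frac{w_t^{(n)}}{w_t(p_t)},\qquad
 \ell_t^{(n)}=\log\frac{\OM(z_t\mid p_t^{(n)})}{\OM(z_t\mid p_t)},\qquad
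 D(p,\Delta)=\E_{z\sim\OW(\cdot\mid p)}\log\frac{\OM(z\mid p)}{\OM(z\mid p+\Delta)} .
\]
The margin is \emph{uniform} if $D(p_\tau,\Delta)\ge D_{\min}>0$ along the realized trajectory whenever $\|\Delta\|\ge\rho$. (In~\cite{gao} the margin is written as a difference of two Kullback--Leibler divergences from $\OW(\cdot\mid p)$. The $\log\OW$ terms cancel and leave $D$.)

The theorem to be proved asserts, under Assumptions~\ref{as:bounded}--\ref{as:mean} below, that with probability at least $1-\eta$,
\begin{equation}
 \log r_t^{(n)}\le\log r_0^{(n)}-\sum_{\tau=1}^tD(p_\tau,\Delta^{(n)})+2B\sqrt{2t\log(NT/\eta)}
 \qquad(n\le N,\ t\le T).
 \label{eq:target}
\end{equation}
Under a uniform margin it makes three further claims. After $\mathcal O(B^2\log(NT/\eta)/D_{\min}^2)$ steps, hypotheses outside $\mathcal B_\rho(p_t)$ have vanishing relative weight. From then on $\|\hat p_t-p_t\|\le\rho$. Finally, without obstacles, the vehicle reaches $\mathcal B_\epsilon(p_g)$ in finite time for $\epsilon\ge\rho$. Offsets are written as constants in that statement; we let them vary.

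\section{Method}
\label{sec:method}

Let $S_t$ be the fluctuation of $\log r_t$ about its drift, in units of $B$. Eq.~\eqref{eq:target} asks, in effect, that $S_t^2/(4t)$ be at most logarithmic, so we take its exponential as a potential. Two effects compete at each step. The cross term in the square raises the expected potential, and the larger denominator lowers it by at least as much. Only the square of the new increment remains, and it adds at most $1/t$ to the exponent. Summing these terms produces the logarithm in the bound.

For tracking, we note that the true particle lies a full $\rho$ inside the tolerance, and this slack pays for all distant particles. For arrival, we follow the length of the tangent from the vehicle to the goal disc. Unlike the distance to the goal, it falls at unit rate or faster right up to the boundary.

\section{Theoretical Analysis}
\label{sec:theory}

\noindent\textbf{Setup.} Let $(\F_t)$ be the history, to which the $\ell_t^{(n)}$ are adapted. The first two assumptions are those of~\cite{gao}.

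\begin{assumption}[Bounded evidence]
\label{as:bounded}
For some $B>0$, every ratio $\OM(z\mid p)/\OM(z\mid p')$ with $p,p'\in\Omega$ lies in $[e^{-B},e^B]$.
\end{assumption}

\begin{assumption}[Predictable evidence]
\label{as:mean}
$\E[\ell_t^{(n)}\mid\F_{t-1}]=-D(p_t,\Delta_t^{(n)})$ for all $n$ and $t\ge1$.
\end{assumption}

\noindent These say nothing about where the particles are or how the vehicle responds to a command. The next two assumptions supply that information, and are used only for tracking and arrival.

\begin{assumption}[Represented truth]
\label{as:truth}
The initial weights are equal, one particle follows the true track, and $\|\Delta_t^{(n)}\|>\rho$ implies $\|\Delta_\tau^{(n)}\|\ge\rho$ for all $\tau\le t$.
\end{assumption}

\noindent This records the conventions of~\cite{gao}, where the prior is uniform, the true position carries a weight, and a hypothesis is followed only while it remains outside the disc. The last clause is automatic for constant offsets.

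\begin{assumption}[Obstacle-free, steerable flight]
\label{as:flight}
$\Omega$ is convex and contains $\mathcal B_\rho(p_g)$. At each step a straight leg is drawn, including all errors and disturbances, and is cut short only if it would leave $\Omega$. There are $m,q>0$ such that, given the entire past and for each of the two senses of rotation, with probability at least $q$ the drawn leg has length at least $m$ and deviates from the commanded heading by an angle in $[0,\rho/R]$ in that sense.
\end{assumption}

\noindent For a fixed commanded step length, error-free flight satisfies the last condition with $q=1$. Independent Gaussian heading and magnitude errors, added to a bounded disturbance, satisfy it with some $q>0$.

\begin{lemma}[One potential for all particles and times]
\label{lem:potential}
Let $y_t^{(n)}\in[-1,1]$ be adapted, $1\le n\le N$, and let $S_t^{(n)}=\sum_{\tau=1}^t\big(y_\tau^{(n)}-\E[y_\tau^{(n)}\mid\F_{\tau-1}]\big)$. For $0<\eta<1$, with probability at least $1-\eta$,
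\[
 \big(S_t^{(n)}\big)^2\le4t\log(eNt/\eta)\qquad\text{for all $n$ and all $t\ge1$.}
\]
\end{lemma}

\begin{proof}
Drop the index $n$. Put $Q_t=S_t^2/(4t)$, $Q_0=0$, $\mu=\E[y_t\mid\F_{t-1}]$ and $a=S_{t-1}/(2t)$. Increments of $S$ have size at most $2$, so $|a|\le1$. Also $Q_{t-1}\ge(t+1)a^2$, because $t^2\ge(t+1)(t-1)$; for $t=1$ both sides vanish. Expanding the square of $S_t=2ta+(y_t-\mu)$ gives
\[
 Q_t=ta^2+a(y_t-\mu)+\frac{(y_t-\mu)^2}{4t}\;\le\;Q_{t-1}+\frac1t+\big(ay_t-a\mu-a^2\big).
\]
Since $e^x\le1+x+x^2$ on $[-1,1]$,
\[
 \E[e^{ay_t}\mid\F_{t-1}]\le1+a\mu+a^2\le e^{a\mu+a^2}.
\]
Hence $\E[e^{Q_t}\mid\F_{t-1}]\le e^{Q_{t-1}+1/t}$. With $H_t=\sum_{i=1}^t1/i$, the average $V_t=\frac1N\sum_n\exp(Q_t^{(n)}-H_t)$ is therefore a positive supermartingale with $V_0=1$. If $\sigma$ is the first time that $V_t\ge1/\eta$, then $\Pr(\sigma\le t)\le\eta\,\E V_{\min(\sigma,t)}\le\eta$ for every $t$. So $\sigma=\infty$ with probability at least $1-\eta$, and then $Q_t^{(n)}\le H_t+\log(N/\eta)\le\log(eNt/\eta)$ throughout.
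\end{proof}

\begin{lemma}[Tangent descent]
\label{lem:tangent}
For $p\notin\mathcal B_\rho(p_g)$ let $h=\sqrt{\|p_g-p\|^2-\rho^2}$. If a ray from $p$ meets $\mathcal B_\rho(p_g)$, then flying a distance $s$ along it either reaches that disc or lowers $h$ by at least $s$.
\end{lemma}

\begin{proof}
Let $u$ be the unit direction, $c=\langle p_g-p,u\rangle$, and $f(s)=\|p_g-p-su\|^2-\rho^2=h^2-2cs+s^2$. Some $d>0$ has $f(d)\le0$, so $2cd\ge h^2+d^2\ge2hd$. Thus $c\ge h$ and $f(s)\le(h-s)^2$ for all $s\ge0$. This settles the case $s<h$, and shows that the point at distance $h$ is in the disc.
\end{proof}

\noindent Let $T_0$ be the least positive integer $t$ such that
\begin{equation}
 t\;\ge\;\max\left\{\frac{16B^2}{D_{\min}^2}\log\frac{eNt}{\eta},\ \frac{2}{D_{\min}}\log\frac{NR}{\rho}\right\}.
 \label{eq:T0}
\end{equation}
Since $t^{-1}\log(eNt/\eta)$ decreases to zero on $t\ge1$, $T_0$ is finite and Eq.~\eqref{eq:T0} holds for every $t\ge T_0$.

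\begin{theorem}[Concentration without a horizon]
\label{thm:main}
Let Assumptions~\ref{as:bounded}--\ref{as:mean} hold and let $0<\eta<1$. With probability at least $1-\eta$, the following hold together.
\begin{enumerate}
\item[(i)] For all $n$ and all $t\ge1$,
\[
 \Big|\log r_t^{(n)}-\log r_0^{(n)}+\sum_{\tau=1}^tD(p_\tau,\Delta_\tau^{(n)})\Big|\le2B\sqrt{t\log(eNt/\eta)} .
\]
\item[(ii)] If the margin is uniform and $t\ge T_0$, every particle with $\|\Delta_\tau^{(n)}\|\ge\rho$ for $1\le\tau\le t$ satisfies $r_t^{(n)}\le r_0^{(n)}e^{-tD_{\min}/2}$.
\item[(iii)] If Assumption~\ref{as:truth} also holds, then $\|\hat p_t-p_t\|\le\rho$ for all $t\ge T_0$.
\item[(iv)] If Assumption~\ref{as:flight} holds as well, the vehicle reaches $\mathcal B_\epsilon(p_g)$ in finite time for every $\epsilon\ge\rho$.
\end{enumerate}
\end{theorem}

\begin{proof}
(i) The weight recursion gives $\log r_t^{(n)}=\log r_0^{(n)}+\sum_{\tau=1}^t\ell_\tau^{(n)}$. Apply Lemma~\ref{lem:potential} to $y_t^{(n)}=\ell_t^{(n)}/B$. The other claims are proved on the event it provides.

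(ii) The sum in (i) is at least $tD_{\min}$. By the first entry of Eq.~\eqref{eq:T0}, the right side of (i) is at most $tD_{\min}/2$.

(iii) In the sum below, the true particle contributes $-\rho\,w_t(p_t)$, other particles within distance $\rho$ contribute at most zero, and (ii) covers the rest. By the second entry of Eq.~\eqref{eq:T0},
\[
 \|\hat p_t-p_t\|-\rho\;\le\;\sum_nw_t^{(n)}\big(\|\Delta_t^{(n)}\|-\rho\big)\;\le\;w_t(p_t)\big(NRe^{-tD_{\min}/2}-\rho\big)\;\le\;0 .
\]

(iv) Call a drawn leg \emph{good} if it has length at least $m$ and deviates from the commanded heading by at most $\rho/R$, turning toward the true bearing of the goal (counterclockwise in a tie). The past determines this sense, so each leg is good with conditional probability at least $q$. Split the legs from time $T_0$ into blocks of $K=\lceil R/m\rceil$. The probability that none of the first $j$ blocks is entirely good is at most $(1-q^K)^j$, so almost surely some block is.

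Suppose $t\ge T_0$ and $p_t\notin\mathcal B_\rho(p_g)$. The directions from $p_t$ that meet this disc form an arc centered on the true bearing, of half-width $\arcsin(\rho/\|p_g-p_t\|)\ge\rho/R$. The commanded ray passes through $p_g+(p_t-\hat p_t)$, which is in the disc by (iii). So the arc contains the commanded heading, and hence the direction of a good leg. By convexity that leg is not cut short before it meets the disc, so by Lemma~\ref{lem:tangent} it arrives or lowers $h$ by at least $m$. As $h<R\le Km$, the vehicle has arrived by the end of a good block.
\end{proof}

\noindent\textbf{Recovering the original constants.}
Put $L=\log(NT/\eta)$. If $L\ge1$, then $\log(eNt/\eta)\le1+L\le2L$ for $t\le T$, and (i) gives Eq.~\eqref{eq:target}.\footnote{The corner $L<1$ forces $NT\le2$, and there second moments suffice. Each $S_t$ is centered with variance at most $t$, so $\Pr(S_t>x)\le\E(S_t+t/x)^2/(x+t/x)^2\le t/(t+x^2)$ (Cantelli's inequality). At $x=2\sqrt{2tL}$ this equals $1/(1+8L)\le e^{-L}=\eta/(NT)$. Adding over the at most two pairs $(n,t)$ gives Eq.~\eqref{eq:target}.}
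Within the horizon, the first entry of Eq.~\eqref{eq:T0} is then at most $32B^2L/D_{\min}^2$, and it is the only entry that (ii) uses. Since $|D|\le B$ we may take $D_{\min}\le B$, so the second entry is also $\mathcal O(B^2L/D_{\min}^2)$, with a constant depending on $B$ and $R/\rho$. Tracking requires some term of this kind. With one true particle and one at constant distance $d>2\rho$, we have $r_t\ge e^{-Bt}$, so the error $dr_t/(1+r_t)$ exceeds $\rho$ while $t<B^{-1}\log(d/\rho-1)$.

\section{Further Analyses and Ablation Studies}
\label{sec:ablation}

We now remove the conditions attached to (ii)--(iv), to check that they are not artifacts of our proof.

\begin{proposition}[Unrestricted forms fail]
\label{prop:ablation}
Assumptions~\ref{as:bounded}--\ref{as:mean} and a uniform margin do not imply \emph{(a)} decay for every particle currently outside $\mathcal B_\rho(p_t)$, \emph{(b)} tracking, even with constant offsets, or \emph{(c)} arrival, even with exact localization.
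\end{proposition}

\begin{proof}
Let $\Omega$ be a large closed disc centered at $p_g$. Take conditionally independent observations with density $\OW(z\mid p)=\OM(z\mid p)\propto e^{-\|z-p\|^2}$ on $\Omega$. Both assumptions hold. Here $D$ is a Kullback--Leibler divergence, continuous and positive for $\Delta\ne0$, so compactness makes the margin uniform.

(a) Let a particle coincide with the truth through step $t-1$ and be thrown outside $\mathcal B_\rho(p_t)$ by a motion error at step $t$. Then $r_t\ge e^{-B}r_0$, however large $t$ is.

(b) Fly without errors and give all particles the same offset, of length $2\rho$. Then $\|\hat p_t-p_t\|=2\rho$ forever.

(c) Put all particles on the true track and start at distance $m>2\rho$ from the goal. Let each leg have length $m$ and heading error $\pm60^\circ$, with equal probabilities. Each leg forms an equilateral triangle with $p_g$. The vehicle therefore stays on a regular hexagon, at distance at least $m\sqrt3/2>\rho$ from the goal.
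\end{proof}

\noindent Example (c) also shows that an accurate estimate need not make the distance to the goal decrease in expectation, which is the last step of the proof in~\cite{gao}. Lemma~\ref{lem:tangent} and Assumption~\ref{as:flight} take the place of that step.

\section{Conclusion}
\label{sec:conclusion}

Concentration against a stale map follows from one supermartingale whose verification is the expansion of a square. Because the bound has no horizon, a single event covers weight decay, tracking and arrival.

\paragraph{Limitations.}
The simplification concerns the whole argument from first principles. If Azuma--Hoeffding is granted, Eq.~\eqref{eq:target} alone already takes only a few lines. Tracking and arrival are proved under Assumptions~\ref{as:truth}--\ref{as:flight}, which we do not claim are the weakest possible. Assumption~\ref{as:truth} is an idealization that independently perturbed particles will generally violate, and resampling is not analyzed. Our arrival time is at most $T_0+\lceil R/m\rceil$ steps for error-free flight, but the estimate under noise is crude.

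\end{document}
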